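\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bSigma}{\bm{\Sigma}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof of the Double-Estimation-Friendly Property
in High-Dimensional Measurement Error Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Cui, Guo, Yang
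and Zhang (2024): their score statistic for a mismeasured covariate is
asymptotically normal in high dimensions if either the $X$-model or the
$Y$-model is linear. One deterministic inequality, obtained by rescaling,
controls all the estimation errors. The two models, the null hypothesis and
the local alternatives are treated together. After two misprints are
corrected, we prove the theorem for the Lasso under exactly its original
conditions. For nonconvex penalties we show that the original statement is
false. We prove it under a curvature condition on which the original argument
tacitly relies, and also with no added condition on the data when the size of
the fitted models is capped.
\end{abstract}

\section{Introduction}

A covariate of scientific interest is often recorded with noise, and its
effect has to be assessed after adjusting for many other variables. The bias
due to the noise can be removed by correcting the score
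\citep{nakamura1990}, and the bias due to regularization by decorrelating it
\citep{ning2017}. \citet{li2021} combined the two corrections in
high-dimensional linear models.

A second line of work allows the linear model to be wrong.
\citet{buhlmann2015} analyzed the de-sparsified Lasso for sparse best linear
predictors with bounded covariates. \citet{shahpeters2020} studied the
studentized sum of products of two regression residuals. \citet{shah2023}
called a procedure double-estimation-friendly (DEF) if it is valid whenever
one of its two regression models is correct.

\citet{cui2024} proposed a DEF test that accounts for measurement error.
Their main result, Theorem 3, asserts its asymptotic normality in high
dimensions, and their Theorem 4 gives its local power. We know of no other
proof of these results. Their argument treats the two models separately. It
imports an $\ell_1$ bound and a prediction bound from Theorems 1 and 2 of
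\citet{loh2015}, applies the Karush--Kuhn--Tucker (KKT) conditions, and
expands the variance estimator into seven terms. It is then repeated for
local alternatives. This article makes two contributions.

First, we give a proof that needs none of these steps. It follows a single
quantity, the penalized squared length
\begin{equation}\label{Q}
Q(x)=\frac{1}{2n}\|\bZ x\|_2^2+\rho(x)
\end{equation}
of an estimation error $x$, where $\bZ$ is the design matrix and $\rho$ is the
penalty. Because $Q$ is nondecreasing along rays, a rescaling shows that
$|e^\top\bZ x|/n\le\frac34Q(x)$ for all $x$, where $e$ is either of the two
population residual vectors. Applied to the residual of the regression being
fitted, this inequality bounds $Q$. Applied to the other residual, it bounds
the cross term in the score. The variance estimator then needs only the
triangle inequality. The only outside tools are the inequalities of Bernstein
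and Chebyshev and the central limit theorem.

Several ingredients are borrowed. The three-term expansion of a residual
product, and the pairing of $o_p(n^{-1/2})$ prediction errors with fourth
moments, appear in \citet[Theorem 6 and its discussion]{shahpeters2020}.
They control the cross terms by conditional independence, which fails here
because one measurement error enters both regressions. Our key inequality is
a form of the null consistency condition of \citet{zhang2012}. The cone
argument that follows it is that of \citet{bickel2009} and
\citet{vdgb2009}, adapted to nonconvex penalties as in \citet{loh2015}.
Rescaling to the boundary of a ball is a familiar device for convex problems
\citep{vdg2008}. What we add is its use without convexity to obtain null
consistency under misspecification, and the use of that one inequality for
both estimation and testing.

Second, we correct the statement. As printed, the theorem has two misprints,
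and it omits the curvature hypothesis of \citet{loh2015}. We show that the
Lasso does not need this hypothesis, while for SCAD and MCP the theorem is
false without it.

Section \ref{sec:test} introduces the statistic and states the results in low
and high dimensions. Section \ref{sec:limits} gives the counterexamples, and
Section \ref{sec:disc} concludes. The lemmas and proofs are in the Appendix.

We use the following notation. For $x,y\in\R^n$, put
$\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$, and
let $x\circ y$ be the entrywise product. The vector $x_S$ agrees with $x$ on
$S$ and vanishes elsewhere, and $\one$ is a vector of ones. For $k=1,2$, let
$\|\zeta\|_{\psi_k}=\sup_{q\ge1}q^{-1/k}(\E|\zeta|^q)^{1/q}$. We write
$r=\sqrt{(\log p)/n}$. The distribution of the data may change with $n$, but
constants do not.

\section{Test Statistics Construction}\label{sec:test}

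We observe i.i.d.\ triples $(Y_i,W_i,\bZ_i)$, $i=1,\dots,n$, from the model
\[
Y_i=X_i\beta_0+g(\bZ_i)+\varepsilon_i,\qquad
X_i=f(\bZ_i)+\eta_i,\qquad W_i=X_i+U_i .
\]
Here $(X_i,\bZ_i)$, $\varepsilon_i$ and $U_i$ are independent,
$\E\varepsilon_i=\E U_i=\E(\eta_i\mid\bZ_i)=0$, and $\sigma_U^2=\E U_i^2$ is
known. The matrix $\bZ\in\R^{n\times p}$ has rows $\bZ_i^\top$, and $\bSigma$
is the second moment matrix of $(X_i,\bZ_i^\top)^\top$. We test
$H_0:\beta_0=\beta^*$ for a fixed $\beta^*$. Throughout,
\[
\beta_0=\beta^*+c/\sqrt n
\]
for a fixed $c\in\R$, so that $c=0$ is the null hypothesis. Let
$\bZ_i^\top\btheta_0$ and $\bZ_i^\top\bgamma_0$ be the best linear predictors
of $X_i$ and $g(\bZ_i)$. The two cases of interest are
\begin{itemize}
\item[(a)] the $Y$-model is linear: $g(\bZ_i)=\bZ_i^\top\bgamma_0$;
\item[(b)] the $X$-model is linear: $f(\bZ_i)=\bZ_i^\top\btheta_0$.
\end{itemize}

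Put $\tilde X_i=X_i-\bZ_i^\top\btheta_0$,
$\tilde g_i=g(\bZ_i)-\bZ_i^\top\bgamma_0$ and
$\sigma_{X,Z}^2=\E\tilde X_i^2$. Let $V_i=Y_i-W_i\beta^*$ and
$\bgamma_*=\bgamma_0+cn^{-1/2}\btheta_0$. The population residuals are
\begin{align*}
a_i&=W_i-\bZ_i^\top\btheta_0=\tilde X_i+U_i,\\
b_i&=V_i-\bZ_i^\top\bgamma_*
=cn^{-1/2}\tilde X_i+\tilde g_i+\varepsilon_i-U_i\beta^*,
\end{align*}
and the score is $\xi_i=a_ib_i+\sigma_U^2\beta^*$. Under (a) we have
$\tilde g_i=0$, and under (b) we have $\tilde X_i=\eta_i$. In both cases
$\E(\tilde X_i\tilde g_i)=0$, and therefore
\begin{equation}\label{moments}
\E(\bZ_ia_i)=\E(\bZ_ib_i)=0,\qquad \E\xi_i=cn^{-1/2}\sigma_{X,Z}^2 .
\end{equation}
The variance of the score at $c=0$ is
\begin{equation}\label{sigma}
\sigma^2=\E\{(\tilde X_i+U_i)(\tilde g_i+\varepsilon_i-U_i\beta^*)
+\sigma_U^2\beta^*\}^2 .
\end{equation}

Given estimators $\hat\btheta$ and $\hat\bgamma$, the studentized statistic of
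\citet{cui2024} can be written as
\[
T_{DF}=\frac{\one^\top\hat\xi}{\|\hat\xi\|_2},\qquad
\hat\xi_i=(W_i-\bZ_i^\top\hat\btheta)(V_i-\bZ_i^\top\hat\bgamma)
+\sigma_U^2\beta^* .
\]
Our goal is to show that
\begin{equation}\label{limit}
T_{DF}-c\,\sigma_{X,Z}^2/\sigma\stackrel{d}{\longrightarrow}N(0,1).
\end{equation}

\subsection{Low-Dimensional Setting}

We number the conditions as \citet{cui2024} do.
\begin{itemize}
\item[(A1)] The variables $\varepsilon_i$, $U_i$, $\eta_i$, $X_i$,
$\bZ_i^\top\btheta_0$, $\bZ_i^\top\bgamma_0$ and the coordinates $Z_{i,j}$ have
uniformly bounded $\psi_2$ norms.
\item[(A2)] The function $f$ under (a), or $g$ under (b), is uniformly
bounded.
\end{itemize}
Under these conditions $a_i$ and $b_i$ have bounded $\psi_2$ norms. This fact
and (\ref{moments}) hold in both models, so the proofs need not distinguish
between them.

\begin{theorem}\label{thm:low}
Let $p$ be fixed and let $\hat\btheta$, $\hat\bgamma$ be the least squares
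estimators. Suppose that (A1)--(A2) hold and that $\lambda_{\min}(\bSigma)$ and
$\sigma$ are bounded away from zero. Then (\ref{limit}) holds under model (a)
or (b).
\end{theorem}

This recovers Theorems 1 and 2 of \citet{cui2024}; see Remark \ref{rem:var} for
the variance.

\subsection{High-Dimensional Setting}

Now $p\ge2$ may grow with $n$, and the estimators are any minimizers
\begin{equation}\label{est}
\hat\bgamma\in\operatorname*{arg\,min}_{\bgamma\in\R^p}
\Big\{\tfrac12\|\bV-\bZ\bgamma\|_n^2+\rho_{\lambda_\gamma}(\bgamma)\Big\},\quad
\hat\btheta\in\operatorname*{arg\,min}_{\btheta\in\R^p}
\Big\{\tfrac12\|\bW-\bZ\btheta\|_n^2+\rho_{\lambda_\theta}(\btheta)\Big\}.
\end{equation}
Each penalty $\rho=\rho_\lambda$ acts on vectors by $\rho(x)=\sum_j\rho(x_j)$.
The conditions are as follows, with a constant factor in (C3) absorbed into
$\lambda$.
\begin{itemize}
\item[(C1)] $\rho$ is even and $\rho(0)=0$.
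\item[(C2)] On $(0,\infty)$, $\rho(t)$ is nondecreasing and $\rho(t)/t$ is
nonincreasing.
\item[(C3)] $\rho$ is differentiable away from $0$, and $\rho'(0+)=\lambda$.
\item[(C4)] $\rho(t)+\mu t^2/2$ is convex for a constant $\mu\ge0$.
\item[(C5)] $\|\btheta_0\|_0+\|\bgamma_0\|_0=o(\sqrt n/\log p)$.
\item[(C6)] $\lambda_{\min}(\bSigma)\ge\underline C$ for a constant
$\underline C>0$.
\item[(C7)] $\sigma$ is bounded away from zero.
\end{itemize}
Nonconvex penalties require one more condition.
\begin{itemize}
\item[(R)] For some constant $K$, with probability tending to one,
\begin{equation}\label{R}
\mu\|x\|_2^2\le K\big(\|\bZ x\|_n^2+r^2\|x\|_1^2\big)
\quad\text{for all }x\in\R^p .
\end{equation}
\end{itemize}
For the Lasso $\mu=0$, so (R) holds trivially. For other penalties, (R) follows
by homogeneity from the restricted strong convexity condition (4a) of
\citet{loh2015}, a hypothesis of the theorems on which the original proof
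rests. Those theorems also require an $\ell_1$ side constraint and a
sufficiently small $\mu$, neither of which is needed here. Under (A1) and (C6),
every centered Gaussian design satisfies (R)
\citep[Theorem 1]{raskutti2010}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2) and (C1)--(C7), and also (R) unless the penalties are the
Lasso. Let $\lambda_\gamma=D_1r$ and $\lambda_\theta=D_2r$ for sufficiently
large constants $D_1,D_2$. Then (\ref{limit}) holds under model (a) or (b). In
particular, $T_{DF}\stackrel{d}{\longrightarrow}N(0,1)$ under $H_0$.
\end{theorem}

\begin{remark}
The cases $c=0$ and $c>0$ are Theorems 3 and 4 of \citet{cui2024}. We have
corrected two misprints. Their tuning parameters are printed as $D\log p/n$,
without the square root. Their (C2) says that $\rho(t)/t$ is nondecreasing,
although they state that they adopt Assumption 1 of \citet{loh2015} and cover
SCAD and MCP. Our (C2) is taken from that assumption. They also use one symbol
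for both $\bgamma_0$ and $\bgamma_*$, which is harmless because (A1) and (C5)
are equivalent under the two readings.
\end{remark}

\begin{remark}\label{rem:var}
Under (a), $\sigma^2$ is their $\sigma_1^2$. Under (b), they print
$\sigma_2^2=\E(\eta_ih_i+\sigma_U^2\beta^*)^2$ with
$h_i=\tilde g_i+\varepsilon_i-U_i\beta^*$. For the local power to be correct,
$\eta_i$ must be replaced by $\eta_i+U_i$, as in (\ref{sigma}). Their printed
lower bound on $\sigma_2$ nevertheless implies our (C7). Indeed,
$\E(\eta_i\mid\bZ_i,\varepsilon_i,U_i)=0$, and
$\E\eta_i^2=\sigma_{X,Z}^2\ge\underline C$ by (C6). Hence
$\sigma^2\ge\E(\eta_ih_i)^2\ge\underline C\sigma_U^2\beta^{*2}$, and
$\sigma_2^2=\E(\eta_ih_i)^2+\sigma_U^4\beta^{*2}
\le(1+\sigma_U^2/\underline C)\sigma^2$.
\end{remark}

Taking $\beta^*=\beta_0$ in Theorem \ref{thm:main} shows that the confidence
region obtained by inverting the test has the nominal asymptotic coverage. One
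can also keep the original conditions on the data for every penalty, by
restricting the search in (\ref{est}).

\begin{corollary}\label{cor:cap}
If the minimizations in (\ref{est}) are over vectors with at most
$\sqrt n/\log p$ nonzero entries, then Theorem \ref{thm:main} holds
without (R).
\end{corollary}

\section{Limits of the Original Statements}\label{sec:limits}

Nothing in this section is used in the proof of Theorem \ref{thm:main}.

\subsection{Penalized Procedure}

Neither the square root in the tuning parameters nor Condition (R) can simply
be omitted.

\begin{theorem}\label{thm:false}
For each statement below there is a sequence of distributions satisfying $H_0$,
model (a), (A1)--(A2) and (C5)--(C7), for which the statement holds for all
$D_1,D_2>0$.
\begin{itemize}
\item[(i)] With the Lasso and $(\lambda_\gamma,\lambda_\theta)=(D_1r^2,D_2r^2)$,
we have $T_{DF}/\sqrt n\to1$ in probability.
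\item[(ii)] With SCAD or MCP and $(\lambda_\gamma,\lambda_\theta)=(D_1r,D_2r)$,
the statistic $T_{DF}$ is not bounded in probability.
\end{itemize}
\end{theorem}

In (ii), $f(\bZ_i)$ is uncorrelated with $\bZ_i$ but equals a dense linear
function of it outside a rare event. When the sample misses that event, a
bounded penalty selects the dense fit, which also absorbs part of the
measurement error.

\subsection{Sparsity-Adaptive Procedure}

Theorem 5 of \citet{cui2024} makes a separate claim, which also fails as
stated. It asserts a standard normal null limit under their Conditions
(C8)--(C11), when both models are linear and one coefficient vector has
$o(\sqrt{n/(\log p\log n)})$ nonzero entries. With tuning values permitted
there for unit error variances, the estimator of $\bgamma_0$ minimizes
$\|\bgamma\|_1$ subject to
\[
\|\bZ^\top(\bV-\bZ\bgamma)/n\|_\infty\le r\log n,\qquad
\|\bV-\bZ\bgamma\|_\infty\le\sqrt n,\qquad
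\langle\bV,\bV-\bZ\bgamma\rangle_n\ge\tfrac12 .
\]
The estimator of $\btheta_0$ is defined in the same way from $\bW$.

Take $p=n$ and $\beta_0=\beta^*=0$, and let $\eta_i$, $\varepsilon_i$, $U_i$
and all $Z_{i,j}$ be independent standard normal variables. Let
$\btheta_0=\bgamma_0$ have $s=\lceil\sqrt n/\log^2n\rceil$ nonzero entries,
each equal to $(r\log n)/2$. This sparsity is allowed, and
$\|\btheta_0\|_2^2\sim(\log n)/(4\sqrt n)\to0$. The tail and eigenvalue
conditions (C8)--(C9) hold. So does the restricted eigenvalue condition (C10),
by (\ref{gram}) below and $sr\to0$. By Bernstein's inequality,
$\|\bZ^\top\bV/n\|_\infty$ and $\|\bZ^\top\bW/n\|_\infty$ equal
$(r\log n)/2+O_p(r)$. Hence, with probability tending to one, zero satisfies
all the constraints and both estimators vanish. Then $\hat\xi_i=W_iY_i$, so
$\|\hat\xi\|_n^2\to2$ in probability, which is (C11). However,
$n^{-1/2}\one^\top\hat\xi=\sqrt n\|\btheta_0\|_2^2+O_p(1)$, and so
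$T_{DF}\to\infty$ in probability.

\section{Discussion}\label{sec:disc}

The DEF property of the test comes from the identity (\ref{moments}). The rest
of the argument concerns two sparse best linear predictors and does not depend
on which model is correct. It uses only that each estimator has an objective
value no larger than that of its target. It therefore covers any local solution
with this property, but it does not cover arbitrary stationary points. We have
not attempted to repair the sparsity-adaptive result.

\newpage
\section*{Appendix}

Conditions (C1)--(C4) imply that, for all real $t$ and $t'$,
\begin{equation}\label{pen}
\lambda|t|-\mu t^2/2\le\rho(t)\le\lambda|t|,\qquad
\rho(t+t')\le\rho(t)+\rho(t').
\end{equation}
The lower bound holds because the convex function in (C4) lies above its
one-sided tangents at zero. The upper bound holds because $\rho(t)/t$ is
nonincreasing and tends to $\lambda$ as $t\downarrow0$. The same monotonicity
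gives $\rho(|t|+|t'|)\le\rho(t)+\rho(t')$, and $\rho(t+t')\le\rho(|t|+|t'|)$.
By the lower bound and (C2), $\rho(t)>0$ for $t\ne0$.

Throughout, $u=\bZ(\hat\btheta-\btheta_0)$ and $v=\bZ(\hat\bgamma-\bgamma_*)$.

\subsection*{Proof of Theorem \ref{thm:low}}

\begin{lemma}\label{lem:plug}
Assume (A1), (A2), (C7) and model (a) or (b). Then (\ref{limit}) holds if
\begin{equation}\label{need}
\|u\|_2^2+\|v\|_2^2+|b^\top u|+|a^\top v|=o_p(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat\xi-\xi=u\circ v-b\circ u-a\circ v$, so (\ref{need}) gives
$\one^\top(\hat\xi-\xi)=o_p(\sqrt n)$. Since
$\|a\|_\infty^4\le\sum_ia_i^4=O_p(n)$, and likewise for $b$, it also gives
\[
\|\hat\xi-\xi\|_2\le\|u\|_2\|v\|_2+\|b\|_\infty\|u\|_2+\|a\|_\infty\|v\|_2
=o_p(\sqrt n).
\]
The $\xi_i$ are i.i.d., with the mean in (\ref{moments}), second moment
$\sigma^2+o(1)$ and bounded fourth moment. By Lyapunov's central limit theorem
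and Chebyshev's inequality,
\[
\frac{\one^\top\xi}{\sigma\sqrt n}-\frac{c\,\sigma_{X,Z}^2}{\sigma}
\stackrel{d}{\longrightarrow}N(0,1),\qquad
\frac{\|\xi\|_2}{\sigma\sqrt n}\stackrel{p}{\longrightarrow}1 .
\]
Both limits persist with $\hat\xi$ in place of $\xi$. As
$c\,\sigma_{X,Z}^2/\sigma$ is bounded, (\ref{limit}) follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:low}.}
For later use we allow a penalty with $\lambda=O(n^{-1/2})$. Least squares is
the case $\rho=0$, $\lambda=0$. Let $\delta=\hat\btheta-\btheta_0$. Comparing
the objective at $\hat\btheta$ and $\btheta_0$, and using (\ref{pen}), we get
\[
\tfrac12\|\bZ\delta\|_n^2\le(\|\bZ^\top a/n\|_\infty+\lambda)\|\delta\|_1 .
\]
For fixed $p$, both $\bZ^\top a$ and $\bZ^\top b$ are $O_p(\sqrt n)$ by
(\ref{moments}), and $\bZ^\top\bZ/n=\E\bZ_1\bZ_1^\top+o_p(1)$. Hence
$\delta=O_p(n^{-1/2})$ and $\|u\|_2^2+|b^\top u|=O_p(1)$. The same argument
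applies to $\hat\bgamma$, so (\ref{need}) holds. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The next lemma is deterministic. Recall from (\ref{Q}) that
$Q(x)=\frac12\|\bZ x\|_n^2+\rho(x)$.

\begin{lemma}\label{lem:Q}
Let $K\ge1$. Suppose that (\ref{R}) holds and that
\begin{gather}
\|\bZ^\top e/n\|_\infty\le Kr\quad\text{and}\quad\|e\|_n^2\le K
\qquad\text{for }e\in\{a,b\},\label{noise}\\
\|\bZ x\|_n^2\ge\underline C\|x\|_2^2-Kr\|x\|_1^2
\qquad\text{for all }x\in\R^p.\label{gram}
\end{gather}
Let $\delta=\hat\btheta-\btheta_0$ and $s=\|\btheta_0\|_0$. If the penalty
satisfies (C1)--(C4) with $\lambda\ge5K^2r$, and $128Ksr\le\underline C$, then
\[
\max\big\{\tfrac12\|\bZ\delta\|_n^2,\ |\langle b,\bZ\delta\rangle_n|\big\}
\le Q(\delta)\le256\,s\lambda^2/\underline C .
\]
Condition (\ref{gram}) is not needed if $s=0$. By symmetry, the same holds with
$(\hat\bgamma,\bgamma_*,a)$ in place of $(\hat\btheta,\btheta_0,b)$.
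\end{lemma}

\begin{proof}
Fix $x$ and put $\ell=r\|x\|_1$. If $\ell\le1$, then (\ref{pen}) and (\ref{R})
give
\[
5K^2\ell\le\lambda\|x\|_1\le\rho(x)+\tfrac\mu2\|x\|_2^2\le KQ(x)+K^2\ell ,
\]
so $Q(x)\ge4K\ell$. If $\ell>1$, then $Q(x)\ge Q(x/\ell)\ge4K$. By
(\ref{noise}), $|\langle e,\bZ x\rangle_n|$ is at most $K\ell$, and also at
most $\|e\|_n^2+\frac14\|\bZ x\|_n^2\le K+\frac12Q(x)$. Using the first bound
when $\ell\le1$ and the second when $\ell>1$, we obtain
\begin{equation}\label{key}
|\langle e,\bZ x\rangle_n|\le\tfrac34Q(x)\qquad\text{for }e\in\{a,b\}.
\end{equation}
With $e=b$ and $x=\delta$, this proves the first inequality of the lemma.

Let $S$ be the support of $\btheta_0$, and let $J$ index the $s$ largest
$|\delta_j|$. Comparing the objective at $\hat\btheta$ and $\btheta_0$, and
using subadditivity, we get
\[
\tfrac12\|\bZ\delta\|_n^2
\le\langle a,\bZ\delta\rangle_n+\rho(\delta_S)-\rho(\delta_{S^c}).
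\]
Adding $\rho(\delta)$ to both sides and applying (\ref{key}) with $e=a$ gives
\begin{equation}\label{basic}
Q(\delta)\le8\rho(\delta_S)\le8\rho(\delta_J)\le8\lambda\sqrt s\,\|\delta\|_2 .
\end{equation}
This settles the case $s=0$. It also shows that
$\rho(\delta_{J^c})\le7\rho(\delta_J)$. If $t=\|\delta_{J^c}\|_\infty>0$, then
by (C2)
\[
\frac{\rho(t)}t\|\delta_{J^c}\|_1\le\rho(\delta_{J^c})\le7\rho(\delta_J)
\le7\,\frac{\rho(t)}t\|\delta_J\|_1 .
\]
Hence $\|\delta\|_1\le8\|\delta_J\|_1\le8\sqrt s\,\|\delta\|_2$, which also
holds if $t=0$. Now (\ref{gram}) yields
$2Q(\delta)\ge(\underline C-64Ksr)\|\delta\|_2^2
\ge\underline C\|\delta\|_2^2/2$. Substituting in (\ref{basic}) gives
$Q(\delta)\le16\lambda\{sQ(\delta)/\underline C\}^{1/2}$, which is the second
inequality.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
By passing to subsequences, we may assume that $p$ is fixed or that
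$p\to\infty$. The proof of Theorem \ref{thm:low} covers fixed $p$, so let
$p\to\infty$.

Bernstein's inequality \citep[Proposition 5.16]{vershynin2012} states that, for
i.i.d.\ variables with $\|\zeta_i\|_{\psi_1}\le M$ and all $t>0$,
\[
P\Big(\Big|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta_1\Big|\ge t\Big)
\le2\exp\{-c_Mn\min(t,t^2)\},
\]
where $c_M>0$ depends only on $M$. The $(p+2)^2$ pairwise products of
$a_i,b_i,Z_{i,1},\dots,Z_{i,p}$ have bounded $\psi_1$ norms. So, for a large
constant $K_0$, all their sample means lie within $K_0\max(r,r^2)$ of their
expectations, except with probability at most $2(p+2)^2p^{-c_MK_0}\to0$.

Put $\bar s=\|\btheta_0\|_0+\|\bgamma_0\|_0$, which also bounds
$\|\bgamma_*\|_0$. By (C5), $\bar sr\to0$. If $r\le1$, then (\ref{noise}) and
(\ref{gram}) hold on the above event for a large constant $K$, by
(\ref{moments}) and (C6). For large $n$, the case $r>1$ can occur only if
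$\bar s=0$. Then (\ref{gram}) is not needed, and (\ref{noise}) follows from the
Cauchy--Schwarz inequality: the columns of $\bZ$ have norms
$\|\cdot\|_n=O(r)$ on the same event, and $\|e\|_n^2=\E e_1^2+o_p(1)$.

Enlarge $K$ so that (R) holds, and take $D_1,D_2\ge5K^2$. By Lemma \ref{lem:Q}
and (C5), the left side of (\ref{need}) is
\[
O_p(n\bar sr^2)=O_p(\bar s\log p)=o_p(\sqrt n).
\]
Lemma \ref{lem:plug} completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:cap}}

Let $m=\sqrt n/\log p$. By (C5), $\btheta_0$ and $\bgamma_*$ are feasible for
large $n$, so the comparisons of objective values remain valid. Condition (R)
was used only when $p\to\infty$, and only for multiples $x$ of an estimation
error. These have at most $2m$ nonzero entries. If $r>1$, then $m<1$ and the
errors vanish. Otherwise (\ref{gram}) gives
$\|\bZ x\|_n^2\ge(\underline C-2Kmr)\|x\|_2^2$, where
$mr=(\log p)^{-1/2}\to0$. Thus (\ref{R}) holds for these $x$ and large $n$,
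provided that $K\ge2\mu/\underline C$. \qed

\subsection*{Proof of Theorem \ref{thm:false}}

In both parts $\beta_0=\beta^*=1$ and $g=0$, and $\eta_i,\varepsilon_i,U_i$ are
standard normal and independent of each other and of $\bZ_i$. Thus
$V_i=\varepsilon_i-U_i$. We use the following consequence of
\citet[Theorem 5.39]{vershynin2012}. If an $N\times k$ matrix has independent
entries, each standard normal or a random sign, and $k/N\to0$, then its
smallest singular value is $(1+o_p(1))\sqrt N$.

\medskip\noindent\emph{Part (i).}
Take $f=0$, $p=n^2$ and $\bZ_i\sim N(0,I_p)$. The conditions clearly hold. By
the KKT conditions, each Lasso residual vector $\hat e$ satisfies
$\|\bZ^\top\hat e\|_\infty\le n\lambda=O(\log n)$. With probability tending to
one, therefore,
$\|\hat e\|_2\le2p^{-1/2}\|\bZ^\top\hat e\|_2=O(\log n)$. Hence
$\|\hat\xi-\one\|_1=O_p(\log^2n)$, and $T_{DF}/\sqrt n\to1$ in probability.

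\medskip\noindent\emph{Part (ii).}
For $n\ge4$, let $A=A_n\le\sqrt n/2$ be a sequence of positive integers that
takes every positive integer value infinitely often. Put $\pi=A/n$ and
$p=\lceil n/(A\log n)\rceil$. Take independent $G_i\sim N(0,I_p)$, random signs
$F_i$ and $B_i\sim\mathrm{Bernoulli}(\pi)$, independent of the errors, and
define
\[
H_i=\frac{\pi-B_i}{\sqrt{p\pi(1-\pi)}},\qquad
\bZ_i=\Big(I_p-\frac{\one\one^\top}{p}\Big)G_i+F_iH_i\one,\qquad
X_i=F_i+\eta_i .
\]
The average $F_iH_i$ of the coordinates of $\bZ_i$ determines $B_i$ and $F_i$,
so $F_i=f(\bZ_i)$ for a bounded $f$. Since $\E H_i=0$ and $\E H_i^2=1/p$, we
have $\bSigma=\mathrm{diag}(2,1,\dots,1)$ and $\btheta_0=\bgamma_0=0$. Also
$H_i^2\le1$ if $B_i=0$ and $H_i^2\le\log n$ if $B_i=1$, so
$\E\exp(H_i^2/2)\le\exp(1/2)+\pi\sqrt n\le3$. Finally,
$\sigma^2\ge\E(W_i\varepsilon_i)^2=3$. Thus all the conditions hold with
absolute constants.

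For SCAD and MCP there is a constant $\kappa$ such that
$\rho\le\kappa\lambda^2$ and $\rho$ is constant on $[\kappa\lambda,\infty)$.
Fix an integer $A\ge16\kappa D_2^2$ and pass to the subsequence on which
$A_n=A$. Condition on the event $B_1=\dots=B_n=0$, whose probability tends to
$\exp(-A)>0$. It suffices to show that $T_{DF}\to\infty$ in conditional
probability.

Let $t=1/(pH_1)\sim\sqrt{\log n}$. For $\tau\in\R$ and $w\perp\one$,
\begin{equation}\label{param}
\bZ_i^\top(\tau t\one+w)=\tau F_i+G_i^\top w .
\end{equation}
In particular, $\bW=\bZ(t\one)+e$ with $e=\eta+U$. Let $\Pi$ be the projection
onto the column space of $\bZ$, which almost surely has dimension $p$. Put
$\delta=\hat\btheta-t\one$. Comparing the objective at $\hat\btheta$ and
$t\one$ gives
\[
\tfrac12\|\bZ\delta\|_n^2
\le\|\Pi e\|_n\|\bZ\delta\|_n+p\kappa\lambda_\theta^2 .
\]
Here $\E\|\Pi e\|_n^2=2p/n\to0$ and $p\kappa\lambda_\theta^2\le1/16+o(1)$, so
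$\|\bZ\delta\|_n^2\le1/8+o_p(1)$. Write $\delta=\tau t\one+w$ with
$w\perp\one$. By (\ref{param}) and the singular value bound for the matrix with
rows $(F_i,G_i^\top)$, we have $\tau^2+\|w\|_2^2\le1/4$ with probability
tending to one. Then every coordinate of $\hat\btheta$ is at least
$(t-1)/2>\kappa\lambda_\theta$. The penalty is constant near such a point, so
$\hat\btheta$ is the least squares estimator and its residual is $(I_n-\Pi)e$.

This residual is orthogonal to $\bZ\hat\bgamma$. By rotational invariance of
the Gaussian errors,
\[
\one^\top\hat\xi=(\eta+U)^\top(I_n-\Pi)(\varepsilon-U)+n=p+O_p(\sqrt n).
\]
Comparing $\hat\bgamma$ with zero gives
$\|\bV-\bZ\hat\bgamma\|_2\le\|\bV\|_2$. Given $\bZ$, the entries of
$(I_n-\Pi)e$ are centered Gaussian with variance at most $2$. Hence
\[
\|\hat\xi\|_2\le\|(I_n-\Pi)e\|_\infty\|\bV\|_2+\sqrt n=O_p(\sqrt{n\log n}).
\]
Since $p/\sqrt{n\log n}\to\infty$, we conclude that $T_{DF}\to\infty$ in
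conditional probability. \qed

\end{document}
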